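# Coherent estimation of many size distributions in an oriented cylinder model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the oriented cylinder model, the distributions of radius, volume and aspect ratio are estimated one at a time, and the estimates need not belong to a single population of cylinders. We determine what it costs to insist that they do. The quantities considered are $XH^a$, where $X$ is the squared radius, $H$ is the height and $a$ runs through a grid of mesh $1/M$ in $[-2,1]$. Assume that the joint density is bounded and bounded away from zero on its rectangular support, and consider levels in the interior of the range. From $n$ profiles, each distribution function can then be estimated with pointwise risk of order $\sqrt{\ln n/n}$. If all estimates must come from one probability distribution, the minimax pointwise risk is of exact order
$$\frac{\sqrt{\ln n}+\ln\min(M,n)}{\sqrt n}.$$
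So the rate is preserved if and only if $\ln M=O(\sqrt{\ln n})$. The optimal order is attained by a linear program.

**Keywords** Stereology · Inverse problem · Minimax rate · Plug-in estimation · Nonnegativity

**Mathematics Subject Classification** 62G05 · 62G20 · 62C20

## 1 Introduction

Wicksell (1925) asked how the size distribution of spheres in an opaque body can be recovered from a planar section. The distribution function can be estimated at rate $\sqrt{\ln n/n}$, and nothing is lost by requiring the estimate to be monotone. Indeed, Groeneboom and Jongbloed (1995) showed that isotonization halves the asymptotic variance of the plug-in estimator. Efficiency was studied by Golubev and Levit (1998), and Gili et al. (2023) proved that the isotonic estimator is efficient under local smoothness conditions.

In the oriented cylinder model of McGarrity et al. (2014), a particle has a squared radius $X$ and a height $H$, so its size can be measured in many ways. That paper gives isotonic estimators for several univariate quantities. Jongbloed et al. (2021) give kernel estimators and point out that their method applies to other quantities as well. In both papers, each quantity gets its own estimator. To simulate the material, however, one needs a single distribution of $(X,H)$, which then determines all size distributions. We call estimates *coherent* if they arise in this way. Can coherent estimates be as accurate as separate ones?

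The answer depends on how many quantities are involved. We consider the $3M+1$ quantities $XH^a$ with $a=-2,-2+1/M,\dots,1$. For densities bounded above and below on a rectangle, and for interior levels, the minimax pointwise risk of coherent estimators is shown to be of order
$$\frac{\sqrt{\ln n}+\ln (M\wedge n)}{\sqrt n}.\tag{1}$$
Separate estimators attain $\sqrt{\ln n/n}$ for every $M$. Hence $\exp(O(\sqrt{\ln n}))$ of these quantities can be reconciled without loss of rate, and no more. Reconciling all $a\in[-2,1]$ costs exactly a factor of order $\sqrt{\ln n}$. The risk concerns one quantity at one level, so the term $\ln M$ is not the usual price of a maximal error. If the cylinders were observed directly, the empirical distribution would be coherent, with risk at most $n^{-1/2}$ for every set.

Whether one estimator can serve many functionals is the plug-in question of Bickel and Ritov (2003). The closest result we know is in differential privacy. There, Abowd et al. (2021) show that releasing a nonnegatively weighted data set can raise the error per query by a logarithmic factor. Their difficult cases have many empty cells. The loss in (1) already occurs near the uniform density, and comes from the crossing of level curves.

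Section 2 describes the model, and Sect. 3 collects bounds for the separate kernel estimators. In Sect. 4, a coherent estimator is constructed that attains (1). Section 5 gives the matching lower bound, and extends it to smooth densities that are allowed to be small.

## 2 The model and coherent estimators

Let $(X,H)$ have distribution $F$ with density $f$. A vertical section shows rectangles with squared half-width $Z$ and height $H$. We observe $n$ independent pairs $(Z_i,H_i)$ with density
$$g=\frac{\mathcal Af}{2E_f\sqrt X},\qquad \mathcal Af(z,h)=\int_z^\infty (x-z)^{-1/2}f(x,h)\,dx .$$
Put $T_a(x,h)=xh^a$. Then $T_0$ is the squared radius, $\pi T_1$ is the volume and $\sqrt{T_{-2}}$ is the aspect ratio. Let $y_+^{-1/2}$ equal $y^{-1/2}$ for $y>0$ and zero otherwise. For $t\ge0$, the inversion formula of McGarrity et al. (2014) gives
$$S_a(t):=F(T_a>t)=\frac{N_a(t)}{\kappa},\qquad N_a(t)=E_g\big[H^{a/2}(ZH^a-t)_+^{-1/2}\big],$$
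where $\kappa=E_gZ^{-1/2}=\pi/(2E_f\sqrt X)$.

Fix a rectangle $D=(0,x_1]\times[h_0,h_1]$ with $h_0>0$, and constants $0<c_0<1/|D|<c_1$.

**Condition 2.1** The density $f$ vanishes outside $D$, and $c_0\le f\le c_1$ on $D$.

Write $\mathcal F$ for this class. Fix a nondegenerate closed rectangle $D'$ in the interior of $D$. The levels of interest are $t\in I_a=T_a(D')$. Let $A_M=[-2,1]\cap M^{-1}\mathbb Z$ for $M\in\mathbb N$, and let $A_\infty=[-2,1]$.

A *coherent estimator* is a data-dependent probability measure $\hat F$ on $(0,\infty)^2$. Its risk over a class $\mathcal G$ of densities is
$$r(\hat F,M,\mathcal G)=\sup_{f\in\mathcal G}\ \sup_{a\in A_M}\ \sup_{t\in I_a}\ E_f\big|\hat F(T_a>t)-S_a(t)\big| .\tag{2}$$
All suprema are outside the expectation.

Throughout, $b=n^{-1/2}$. Positive constants $c,C$ may change from line to line and depend only on $D$, $D'$ and the class of densities. All statements hold for $n\ge n_0$, where $n_0$ has the same dependence. In particular, they are uniform in $M$.

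Choose a closed rectangle $D''$ in the interior of $D$ that contains $D'$ in its interior. Let $I_a^k$ be the closed $k\eta$-neighbourhood of $I_a$, with $\eta>0$ so small that $I_a^3\subset T_a(D'')$ for all $a$.

The upper bound on $f$ implies that $c\le\kappa\le C$, that $N_a$ is Lipschitz, and that $ZH^a$ has a bounded density with bounded support, all uniformly in $a$. The lower bound on $f$ gives
$$N_a(t)-N_a(s)\ge c(s-t)\qquad\text{for }t<s\text{ in }I_a^3.\tag{3}$$

## 3 Separate estimators

In this section only the support of $f$ and its upper bound are used. Let $K$ be the biweight kernel, $K_\delta=\delta^{-1}K(\cdot/\delta)$ and $k_\delta=K_\delta*y_+^{-1/2}$. For the quantity $T_a$, the estimator of Jongbloed et al. (2021) is
$$\tilde N_{a,\delta}(t)=\frac1n\sum_{i=1}^nH_i^{a/2}k_\delta(Z_iH_i^a-t).$$
For $t\ge\delta$ its expectation is $K_\delta*N_a(t)$, so its bias is at most $C\delta$. Denote the random part by $\xi_{a,\delta}=\tilde N_{a,\delta}-E\tilde N_{a,\delta}$.

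**Lemma 3.1** *Let $b\le\delta\le\delta'\le1$, $t\ge0$ and $1\le x\le\sqrt n$. Then $E\xi_{a,\delta}(t)^2\le Cb^2\ln(2/\delta)$. Moreover, each of the following holds with probability at least $1-2e^{-x}$:*
$$|\xi_{a,\delta}(t)|\le Cb\sqrt{x\ln(2/\delta)},\qquad |\xi'_{a,\delta}(t)|\le Cb\sqrt x/\delta,$$
$$|\xi_{a,\delta}(t)-\xi_{a,\delta'}(t)|\le Cb\sqrt{x\ln(2\delta'/\delta)}.$$

**Proof** The variables $\xi_{a,\delta}$, $\delta\xi'_{a,\delta}$ and $\xi_{a,\delta}-\xi_{a,\delta'}$ are averages of centred independent terms bounded by $C\delta^{-1/2}$. By the kernel bounds in the appendix, these terms have variances at most $C\ln(2/\delta)$, $C$ and $C\ln(2\delta'/\delta)$, respectively. Apply Bernstein's inequality, noting that $\delta^{-1/2}x/n\le b\sqrt x$. □

We estimate $\kappa$ by $\hat\kappa=\tilde N_{0,b}(b)$, which is positive. The Lipschitz constants of $\xi$ and $\xi'$ in $(a,\delta,t)$ are bounded by a power of $n$. Applying Lemma 3.1 with $x=C\ln n$ on a net of polynomial size therefore gives an event $\Omega_0$, of probability at least $1-1/n$, on which
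$$|\hat\kappa-\kappa|\le Cb\ln n,\qquad|\xi_{a,\delta}(t)|\le Cb\ln n,\qquad|\xi'_{a,\delta}(t)|\le Cb\sqrt{\ln n}/\delta\tag{4}$$
for all $a\in[-2,1]$, $\delta\in[b,1]$ and $t\in I_a^3$.

Define the separate estimators by $\tilde S_a(t)=\min\{1,\tilde N_{a,b}(t)/\hat\kappa\}$. Since $\hat\kappa\ge c$ on $\Omega_0$, the bias and variance bounds give the familiar rate
$$E_f|\tilde S_a(t)-S_a(t)|\le Cb\sqrt{\ln n},\qquad a\in[-2,1],\ t\in I_a.\tag{5}$$

## 4 A coherent estimator

First make each kernel estimate monotone, by putting
$$\check N_a(t)=\max\{\tilde N_{a,b}(s):s\in I_a^2,\ s\ge t\},\qquad t\in I_a^2 .$$
On $\Omega_0$, this function is within $Cb\ln n$ of $N_a$ and has Lipschitz constant at most $C\sqrt{\ln n}$.

For finite $M$, take finite grids $G_a\subset I_a$ of mesh at most $1/n$ that contain the endpoints. Let $\hat F_n$ minimize
$$\rho(\mu)=\max_{a\in A_M}\max_{t\in G_a}\big|\hat\kappa\,\mu(T_a>t)-\check N_a(t)\big|$$
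over probability measures $\mu$ on $(0,\infty)\times[h_0,h_1]$. This is a minimum distance estimator in the sense of Wolfowitz (1957).

The sets in the criterion generate a finite partition. Fixing one point in each cell turns the minimization into a linear program for the weights, of which we take the solution with least Euclidean norm. For $M=\infty$, use the estimator for $M=n$, with the grids laid over $I_a^1$.

Taking $\mu=F$ shows that
$$\rho(\hat F_n)\le Cb\ln n\quad\text{on }\Omega_0.\tag{6}$$
For smaller $M$ we need a much closer fit, by a measure that reproduces most of the noise in all the $\check N_a$ at once. For the next two lemmas, assume Condition 2.1 and $M\le n^{1/20}$, and put
$$m=M\ln n,\qquad B=bm^2,\qquad\Delta=m^{-3}.$$
Then $b\le B\le\Delta$. The noise at scales above $\Delta$ will be uniformly small. The noise between $B$ and $\Delta$ will be added to the density. The noise below $B$ is measured by
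$$d_a(t)=\max\{|\xi_{a,b}(s)-\xi_{a,B}(s)|:s\in I_a^2,\ t\le s\le t+b\ln^2n\}.$$
It is large only on a sparse set of levels, and there we will move mass.

**Lemma 4.1** *For $t\in I_a^2$, on $\Omega_0$,*
$$|\check N_a(t)-N_a(t)-\xi_{a,B}(t)|\le d_a(t)+Cb.\tag{7}$$
*Moreover, $P(\Omega_0\cap\{d_a(t)>Cb\ln m\})\le m^{-4}$.*

**Proof** The lower bound for $\check N_a(t)$ in (7) follows from $\check N_a(t)\ge\tilde N_{a,b}(t)$. By (3) and (4), the maximum defining $\check N_a(t)$ is attained at some $s\le t+Cb\ln n$. For this $s$ we have $N_a(s)\le N_a(t)$ and
$$|\xi_{a,B}(s)-\xi_{a,B}(t)|\le Cb(\ln n)^{3/2}m^{-2}\le Cb.$$
This gives the upper bound.

By (4), restricting the maximum in $d_a(t)$ to a net of mesh $b/\ln n$ changes it by at most $Cb$. The net has at most $C\ln^3n\le Cm^3$ points. Apply the last bound of Lemma 3.1 at each of them, with $x=8\ln m$. □

**Lemma 4.2** *With probability at least $1-C/\ln n$, we have $\rho(\hat F_n)\le Cb\ln m$.*

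**Proof** It suffices to exhibit one probability measure with this value of $\rho$, and that measure may depend on $f$. We work on $\Omega_0$ and discard three further events, each of probability at most $C/\ln n$.

*Step 1: spreading noise along level curves.* Take a smooth $w\ge0$ that is positive on $D''$ and has compact support in the interior of $D$. For $t\in I_a^3$, let
$$w_a(t,h)=\frac{w(th^{-a},h)}{\int w(tv^{-a},v)\,dv}.$$
Let $\zeta_a$ be a smooth cutoff, equal to one on $I_a^2$ and supported in $I_a^3$, with uniformly bounded derivative. Put $u_a=\zeta_a\cdot(\xi_{a,B}-\xi_{a,\Delta})$.

Let $\sigma_a$ be the signed measure with density $-u_a'(t)w_a(t,h)$ in the coordinates $(t,h)=(T_a,h)$. It is supported in $D$, has total mass zero, and satisfies $\sigma_a(T_a>t)=u_a(t)$. By (4), the Lebesgue density of $\sum_{a\in A_M}\sigma_a$ is bounded in absolute value by
$$CM\big(m^{-2}\sqrt{\ln n}+b\ln n\big)=o(1).$$
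Hence $\nu=\kappa F+\sum_a\sigma_a$ has mass $\kappa$ and a density between $c$ and $C$ on $D$. In particular, $N_a^*(t)=\nu(T_a>t)$ satisfies (3).

Next we bound the effect of $\sigma_a$ on another quantity. For $a'\ne a$ in $A_M$ and $t'>0$, integration by parts gives
$$\sigma_a(T_{a'}>t')=\int u_aW',\qquad W(t)=\int w_a(t,h)1\{th^{a'-a}>t'\}\,dh.$$
The function $\phi=\zeta_aW'$ has Lipschitz constant at most $CM^2$, uniformly in $a'$ and $t'$ (see the appendix). Since $K_\Delta*\xi_{a,B}=K_B*\xi_{a,\Delta}$,
$$\int u_aW'=\int(\phi-K_\Delta*\phi)\,\xi_{a,B}-\int(\phi-K_B*\phi)\,\xi_{a,\Delta}.$$
Consequently,
$$\sup_{a',t'}\sum_{a\ne a'}|\sigma_a(T_{a'}>t')|\le CM^2\Delta\sum_a\int_0^C\big(|\xi_{a,B}|+|\xi_{a,\Delta}|\big).$$
The right side has expectation at most $CM^3\Delta b\sqrt{\ln n}\le Cb/\ln n$. We discard the event that it exceeds $b$.

Now apply the first tail bound of Lemma 3.1 to $\xi_{a,\Delta}$, with $x=5\ln m$, on nets of mesh $\Delta/\ln n$. Together these nets have at most $Cm^4$ points. Using (4) between the points, and discarding an event of probability at most $C/m$, we get $|\xi_{a,\Delta}|\le Cb\ln m$ on $I_a^2$ for all $a\in A_M$. With (7), this yields
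$$|\check N_a(t)-N_a^*(t)|\le d_a(t)+Cb\ln m\le Cb\ln n,\qquad t\in I_a^2.\tag{8}$$

Let $\tau=C_1b\ln m$ and $\mathcal B_a=\{t\in I_a^1:|\check N_a(t)-N_a^*(t)|>\tau\}$. If $C_1$ is large enough, then (8), Lemma 4.1 and Markov's inequality show that, outside a third event of probability at most $CMm^{-3}$,
$$\sum_a|\mathcal B_a|\le1/m.\tag{9}$$

*Step 2: moving mass at the exceptional levels.* For $s\in\mathcal B_a$, let $\Phi_a(s)$ be the smallest point of $I_a^2$ at which $\check N_a$ takes the value $N_a^*(s)$. By (8), continuity and (3) for $N_a^*$, this point exists and $|\Phi_a(s)-s|\le Cb\ln n$. For all other $s$, put $\Phi_a(s)=s$.

For $t\in I_a$ and every $s$,
$$\Phi_a(s)>t\ \Rightarrow\ N_a^*(s)\le\check N_a(t)+\tau,\qquad \Phi_a(s)\le t\ \Rightarrow\ N_a^*(s)\ge\check N_a(t)-\tau .$$
For $s\in I_a^1$, this follows from $|\check N_a(\Phi_a(s))-N_a^*(s)|\le\tau$ and monotonicity of $\check N_a$. For other $s$, it follows from $|N_a^*(s)-N_a^*(t)|\ge c\eta$ and (8).

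The image of $\nu$ under $N_a^*\circ T_a$ is Lebesgue measure on $[0,\kappa]$, and $0\le\check N_a(t)\le\kappa$ by (3) and (8). Therefore
$$|\nu(\Phi_a\circ T_a>t)-\check N_a(t)|\le\tau,\qquad t\in I_a.\tag{10}$$

We now combine the maps $\Phi_a$ into one map $\Psi$ on $D$. If $T_a(p)\in\mathcal B_a$ for exactly one $a$, then $\Psi$ changes the $x$-coordinate of $p$ so that $T_a(\Psi p)=\Phi_a(T_ap)$. All other points stay fixed. No point moves by more than $Cb\ln n$. So the sets $\{T_a\circ\Psi>t\}$ and $\{\Phi_a\circ T_a>t\}$ differ only within
$$\bigcup_{a'\ne a}\{p\in D:|T_a(p)-t|\le Cb\ln n,\ T_{a'}(p)\in\mathcal B_{a'}\}.$$
The map $(T_a,T_{a'})$ is injective. On the corresponding set in this union, its Jacobian $|a-a'|xh^{a+a'-1}$ is at least $c/M$. By (9), the union has $\nu$-mass at most $CMb\ln n/m=Cb$. Thus, by (10), the image $\nu'$ of $\nu$ under $\Psi$ satisfies
$$|\nu'(T_a>t)-\check N_a(t)|\le\tau+Cb,\qquad a\in A_M,\ t\in I_a.$$

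*Step 3: normalization.* Choose $x_*>0$ so that $T_a<\min I_a^3$ on $D\cap\{x\le x_*\}$ for all $a$. This region has $\nu'$-mass at least $c$, while $\hat\kappa-\kappa=o(1)$. We can therefore rescale $\nu'$ on this region by a positive factor to make the total mass $\hat\kappa$. None of the fitted values changes. Dividing by $\hat\kappa$ gives the required probability measure. □

**Theorem 4.3** *Under Condition 2.1, for $1\le M\le\infty$, $a\in A_M$ and $t\in I_a$,*
$$E_f\big|\hat F_n(T_a>t)-\tilde S_a(t)\big|\le C\,\frac{\ln(M\wedge n)+\ln\ln n}{\sqrt n}.\tag{11}$$
*Consequently, $r(\hat F_n,M,\mathcal F)\le C\big(\sqrt{\ln n}+\ln(M\wedge n)\big)/\sqrt n$.*

**Proof** The complement of $\Omega_0$ contributes at most $1/n$. For finite $M$, monotonicity between grid points gives, on $\Omega_0$,
$$|\hat\kappa\hat F_n(T_a>t)-\tilde N_{a,b}(t)|\le\rho(\hat F_n)+|\check N_a(t)-\tilde N_{a,b}(t)|+Cb.$$
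By (4) and (6), the right side is at most $Cb\ln n$. This proves (11) for $n^{1/20}<M<\infty$.

If $M\le n^{1/20}$, the middle term is at most $2d_a(t)+Cb$ by (7). By Lemmas 4.1 and 4.2, the right side is then at most $Cb\ln m$, except on an event of probability at most $C/\ln n$. That event contributes at most $Cb$.

If $M=\infty$, choose $a'\in A_n$ within $1/n$ of $a$. For heights in $[h_0,h_1]$, the set $\{T_a>t\}$ lies between the two sets $\{T_{a'}>t\pm C/n\}$, whose levels belong to $I_{a'}^1$. So (4) and (6) again give the bound $Cb\ln n$.

The last assertion follows from (5) and (11). □

If $\ln M=o(\sqrt{\ln n})$, the right side of (11) is $o(\sqrt{\ln n/n})$. Any limit distribution of $\tilde S_a(t)$ at that rate is then shared by $\hat F_n(T_a>t)$.

## 5 Lower bounds

We treat $\mathcal F$ together with classes of smooth densities. For an integer $\beta\ge1$, let $\mathcal S_\beta$ consist of the densities supported on $D$ whose partial derivatives of orders $0,\dots,\beta$ are bounded on $D$ by $C_0$. Here $C_0$ is fixed and sufficiently large in terms of $D$, $D'$ and $\beta$. No positive lower bound is imposed on these densities. Note that (5) holds on $\mathcal S_\beta$.

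Put $\delta_0=b$ for $\mathcal F$, and $\delta_0=b^{1/(\beta+1)}$ for $\mathcal S_\beta$. Let $f_*$ be a fixed smooth density on $D$ that depends only on $x$ and vanishes for $x\le\max I_0$. As base density on $D$ we take
$$f_0=\lambda/|D|+(1-\lambda)f_*,\qquad\lambda=b/\delta_0 .$$
For $\mathcal F$ this is the uniform density. In both cases $\mathcal Af_0\ge c$ on $D'$.

Let $(x_c,h_c)$ be the centre of $D'$, and let $V=\{\min I_0<x\le\max I_0\}$. Choose a small interval $U$ around $h_c$ and small constants $a_*,\eta'>0$. With $J_a=[x_ch_c^a-\eta',x_ch_c^a+\eta']$, we can arrange that for $0\le a\le a_*$,
$$\{T_a\in J_a,\ h\in U\}\subset D',\qquad\{T_a\in J_a,\ h_0\le h\le h_1\}\subset V.\tag{12}$$

The perturbations are dyadic versions of the truncated inverse square roots used in lower bounds for Wicksell's problem. Let $v$ be a smooth probability density supported in $U$. Let $\psi\ge0$ be smooth, nonzero and supported in $(1/2,1)$. Put $\delta_j=2^j\delta_0$, take an integer $L\geq1$ with $\delta_L\le\delta_0^{1/2}$, and define
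$$\theta(s)=\int(y-s)_+^{-1/2}\psi(y)\,dy,\qquad\Theta(s)=\sum_{j=1}^L\theta(s/\delta_j).$$
For $\ell=(a,t)$ with $[t,t+\delta_L]\subset J_a$, define the strip $\Sigma_\ell=\{t<T_a\le t+\delta_L\}$ and
$$\varphi_\ell(x,h)=f_0(x,h)-\epsilon b\,v(h)\,\frac{\partial}{\partial x}\Theta(xh^a-t),\qquad f_\ell=\varphi_\ell\Big/\int\varphi_\ell .$$

The following facts are verified in the appendix. For $\epsilon$ below a small constant, $f_\ell$ belongs to the class considered, and
$$F_\ell(\Sigma_\ell)-F_0(\Sigma_\ell)\ge c\epsilon bL.\tag{13}$$
Moreover, $\mathcal A\varphi_\ell=(1+\gamma_\ell)\mathcal Af_0$, where $\gamma_\ell$ vanishes outside $\Sigma_\ell\cap\{h\in U\}$. If $g_0$ is the density of the observations under $f_0$, then for measurable $O\subset U$,
$$0\le\gamma_\ell\le C\delta_0^{1/2},\qquad n\int_{h\in O}\gamma_\ell^2\,g_0\le C\epsilon^2L|O|.\tag{14}$$

It is convenient to Poissonize. Let $P_0$ and $P_\ell$ be the laws of Poisson processes with intensities $2ng_0$ and $2n(1+\gamma_\ell)g_0$. Any estimator can be applied to $n$ of the points, chosen at random, and replaced by $F_0$ if there are fewer. This increases its risk by at most $e^{-cn}$, so it suffices to prove lower bounds in the Poisson model.

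Write $\Lambda_\ell=dP_\ell/dP_0$, and let $\Lambda_\ell^O$ be the likelihood ratio of the points with heights in $O$. Then $\Lambda_\ell=\Lambda_\ell^O\Lambda_\ell^{U\setminus O}$, and for real $s$,
$$E_0(\Lambda_\ell^O)^s=\exp\Big(2n\int_{h\in O}\big[(1+\gamma_\ell)^s-1-s\gamma_\ell\big]g_0\Big).\tag{15}$$
In particular, $E_0(\Lambda^O_\ell)^2\le\exp(C\epsilon^2L)$ for every $O$.

First take a single $\ell$ with $a=0$, $L$ of order $\ln n$ and $\epsilon=L^{-1/2}$. Then $E_0\Lambda_\ell^2\le C$, so $E_0\min(1,\Lambda_\ell)\ge c$. By (13) and the two-point inequality, any estimators of the $S_a(t)$, coherent or not, have maximal risk at least
$$cb\sqrt{\ln n}.\tag{16}$$
So the rate in (5) is optimal.

To make use of coherence, we take many strips. Suppose that $M'$ exponents in $[0,a_*]$ are given, at mutual distance at least $a_*/(2M')$, where
$$\ln^2n\le M'\le\delta_0^{-1/4}.$$
Put $L=\lfloor\frac1{12}\log_2M'\rfloor$ and $R=2^L$. Fix the constant $\epsilon$ so small that $E_0(\Lambda_\ell^O)^2\le R$ for every $O$. For each exponent, take $Q=\lfloor2\eta'/\delta_L\rfloor$ disjoint strips.

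As in sparse detection problems (Ingster 1997), we truncate the likelihood ratios, putting $\bar\Lambda_\ell=\min(\Lambda_\ell,R^2)$. Define
$$\Xi(p)=\frac1{M'Q}\sum_\ell(\bar\Lambda_\ell-1)1_{\Sigma_\ell}(p),\qquad p\in(0,\infty)^2 .$$
This function measures how much the data favour the strips through $p$. The next lemma shows that the evidence from different directions averages out at all points simultaneously. An estimator therefore has no place to put the extra mass required by (13).

**Lemma 5.1** *With $P_0$-probability at least $1-Cn^{-2}$, we have $\sup_p|\Xi(p)|\le C\delta_0$.*

**Proof** In logarithmic coordinates, the strips are bounded by at most $2M'Q\le Cn$ straight lines. Hence $\mathcal L(p)=\{\ell:p\in\Sigma_\ell\}$ takes at most $Cn^2$ values. It is enough to prove the bound for one point $p=(x,h)$, with failure probability at most $Cn^{-4}$.

The set $\mathcal L(p)$ contains at most one strip for each exponent. Suppose that $(x',h')$ lies in two of these strips. Then $|\ln(x'/x)+a\ln(h'/h)|\le C\delta_L$ for two different exponents $a$. Subtracting gives
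$$|\ln(h'/h)|\le CM'\delta_L.$$
Let $O$ be the set of $h'\in U$ that satisfy this inequality. At heights in $U\setminus O$ the strips are disjoint. So the variables
$$Y_\ell=\min(\Lambda_\ell^{U\setminus O},R^2),\qquad\ell\in\mathcal L(p),$$
are independent.

Since $(y-R^2)_+\le y^2/R^2$, we have $0\le1-E_0Y_\ell\le1/R$. By Hoeffding's inequality, except with probability $2n^{-4}$,
$$\Big|\sum_{\ell\in\mathcal L(p)}(Y_\ell-E_0Y_\ell)\Big|\le R^2\sqrt{2M'\ln n}\le\frac{2M'}R .$$
The last step uses $\ln n\le (M')^{1/2}$ and $R^3\le(M')^{1/4}$.

It remains to restore the heights in $O$. We have $L|O|\le CL(M')^{13/12}\delta_0\le\delta_0^{1/2}$. Take $s=\pm\delta_0^{-1/4}$ in (15). By (14), $|s|\gamma_\ell=o(1)$, so the bracket is at most $Cs^2\gamma_\ell^2$ and $E_0(\Lambda_\ell^O)^s\le C$.

By Markov's inequality, $|\ln\Lambda_\ell^O|\le\delta_0^{1/8}$ for all $\ell\in\mathcal L(p)$, except with probability $CM'\exp(-\delta_0^{-1/8})\le n^{-4}$. On that event,
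$$|\bar\Lambda_\ell-Y_\ell|\le2R^2\delta_0^{1/8}\le2/R.$$
Altogether, $|\Xi(p)|\le5/(RQ)\le C\delta_0$. □

**Theorem 5.2** *For $1\le M\le\infty$, every coherent estimator $\hat F$ satisfies*
$$r(\hat F,M,\mathcal F)\ge c\,\frac{\sqrt{\ln n}+\ln(M\wedge n)}{\sqrt n}.$$
*For each integer $\beta\ge1$, the same bound holds for $r(\hat F,M,\mathcal S_\beta)$, provided $\hat F$ is concentrated on heights in $[h_0,h_1]$.*

**Proof** Let $M'=\lfloor\min(a_*M,\delta_0^{-1/4})\rfloor$. If $M'<\ln^2n$, then $M\le C\ln^2n$ and (16) suffices. Otherwise, choose $M'$ exponents in $A_M\cap[0,a_*]$ at mutual distance at least $a_*/(2M')$, and use the construction above. Let $r$ be the maximal risk of $\hat F$ in the Poisson model.

Each strip is the difference of two sets occurring in (2), and $0\le\bar\Lambda_\ell/\Lambda_\ell\le1$. Therefore
$$\begin{aligned}2r&\ge E_\ell\Big[\frac{\bar\Lambda_\ell}{\Lambda_\ell}(F_\ell-\hat F)(\Sigma_\ell)\Big]\\&=(F_\ell-F_0)(\Sigma_\ell)\,E_0\bar\Lambda_\ell+E_0(F_0-\hat F)(\Sigma_\ell)+E_0\big[(\bar\Lambda_\ell-1)(F_0-\hat F)(\Sigma_\ell)\big].\end{aligned}$$
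The first term is at least $cbL$, by (13) and $E_0\bar\Lambda_\ell\ge1-1/R$. The second is at least $-2r$. Averaging over $\ell$, and using that $\hat F$ is a nonnegative measure, we get
$$4r\ge cbL-E_0\int|\Xi|\,d(F_0+\hat F).\tag{17}$$

We always have $|\Xi|\le n$. For the class $\mathcal F$, Lemma 5.1 therefore bounds the last term in (17) by $C\delta_0+C/n\le Cb$.

For $\mathcal S_\beta$, (12) allows the integral to be restricted to $V$. There $F_0(V)\le\lambda$ and $E_0\hat F(V)\le\lambda+2r$. So the last term is at most $C\delta_0(\lambda+r)+C/n\le Cb+r$.

In both cases $5r\ge cbL-Cb$. Since $L\to\infty$ and $L\ge c\ln(M\wedge n)$, this gives $r\ge cb\ln(M\wedge n)$. Combining this with (16) proves the theorem. □

Theorems 4.3 and 5.2 show that (1) is the minimax order of coherent estimation over $\mathcal F$. The proof of Theorem 4.3 for $M=\infty$ did not use the lower bound on $f$. So for the whole family of exponents, the minimax order is also $\ln n/\sqrt n$ over every $\mathcal S_\beta$, among coherent estimators with heights in $[h_0,h_1]$.

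## 6 Discussion

Under Condition 2.1 and at interior levels, the kernel estimates $\tilde S_a$ for radius, volume and aspect ratio can be replaced by one population of cylinders without changing their first-order behaviour. The same holds for a number of quantities that grows faster than any power of $\ln n$. Once $\ln M$ is of larger order than $\sqrt{\ln n}$, no population is as accurate in the minimax sense as the separate estimates. The constants are not tracked, so these results do not quantify the loss at small sample sizes.

Several cases are not covered. The upper bound excludes levels near the ends of the range. It also excludes the surface area, whose level curves touch those of the volume where the height equals the diameter. For $\mathcal S_\beta$, the upper and lower bounds are shown to match only when $M$ is at least a power of $n$. No loss is claimed for classes that are both smooth and bounded away from zero.

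## A Computational details

*Kernel bounds.* We have $k_\delta(y)=\delta^{-1/2}k_1(y/\delta)$. The function $k_1$ vanishes for $y\le-1$ and has a bounded Lipschitz derivative. For $y\ge2$, both $|k_1(y)-y^{-1/2}|$ and $|k_1'(y)|$ are at most $Cy^{-3/2}$. Hence
$$|k_\delta(y)|\le C(\delta+|y|)^{-1/2},\qquad|k_\delta'(y)|\le C(\delta+|y|)^{-3/2},$$
and $|k_\delta(y)-k_{\delta'}(y)|\le C\delta'|y|^{-3/2}$ for $|y|\ge2\delta'$. Squaring and integrating against the bounded, compactly supported density of $ZH^a$ gives the variances used in Lemma 3.1.

*The function $W$.* Put $\Gamma(t,y)=\int_{\ln h>y}w_a(t,h)\,dh$. Its derivatives up to order two are bounded on $I_a^3\times\mathbb R$, uniformly in $a$. Depending on the sign of $a'-a$, the function $W(t)$ equals $\Gamma(t,y(t))$ or $1-\Gamma(t,y(t))$, where
$$y(t)=\frac{\ln(t'/t)}{a'-a}.$$
Since $|y'|+|y''|\le CM$, we get $|W'|\le CM$ and $|W''|\le CM^2$.

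*The perturbations.* The function $\theta$ is nonnegative and has bounded derivatives of every order. It vanishes on $[1,\infty)$, and satisfies $\theta(0)>0$ and $\theta(s)\le C|s|^{-1/2}$.

Thus $\varphi_\ell-f_0$ is supported in $D$, and its derivatives of order $k$ are bounded by $C_k\epsilon b\delta_0^{-1-k}$. For $k=0$ this bound is $C\epsilon\lambda$, while $f_0\ge\lambda/|D|$. In the smooth case, the bound is at most $C\epsilon$ for all $k\le\beta$. Integrating in $x$ gives
$$\int(\varphi_\ell-f_0)=\epsilon b\,\Theta(-t)\in[0,C\epsilon b\delta_L^{1/2}],\qquad\int_{\Sigma_\ell}(\varphi_\ell-f_0)=\epsilon bL\,\theta(0).$$
These bounds prove (13), and show that $f_\ell$ belongs to the class for small $\epsilon$.

Finally, regard $\mathcal A$ as acting on functions of one real variable. Abel's identity gives $\mathcal A\theta(s)=\pi\int_s^\infty\psi$, so $\mathcal A\theta'=-\pi\psi$. By scaling,
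$$\mathcal A(\varphi_\ell-f_0)(z,h)=\pi\epsilon b\,v(h)h^{a/2}\sum_{j=1}^L\delta_j^{-1/2}\psi\Big(\frac{zh^a-t}{\delta_j}\Big).$$
The terms of the sum have disjoint supports inside $\Sigma_\ell$, and the integral over $z$ of the square of each is at most $C$. Since $\mathcal Af_0\ge c$ on $D'$, $nb^2=1$ and $b\le\delta_0$, this proves (14).
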